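# Almost-linear-time solution of inconsistent tensor linear systems with a hidden block partition under the t-product

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Kaczmarz methods can be fast on very ill-conditioned tensor systems when they are given the right partition. We show that, for tensors of full column rank, it is enough that such a partition exists. Suppose that some unknown partition of the $N_2$ lateral slices, into blocks of size at most $s$, lets uniformly sampled block projections gain a constant factor every $\beta$ passes. Let $\kappa$ bound the condition number. For every fixed $\delta>0$, we give a randomized algorithm that knows only $s,\beta,\kappa$ and solves the least-squares problem at the cost of $(N_2\kappa)^{\delta}(s\beta)^{O(1/\delta)}$ passes over a dense or uniformly sparse tensor, up to logarithmic factors. This is almost-linear time when $\kappa=N_2^{O(1)}$ and $s\beta=N_2^{o(1)}$.

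If the unknown partition also gives a block Jacobi preconditioned spectrum in $[1/\beta,\beta]$, a matrix-free version has only polylogarithmic dependence on $\kappa$. Both results allow overlapping blocks with a stable partition of unity. Costs are counted in exact arithmetic.

**Keywords.** Tensor equations, block Kaczmarz, hidden partition, preconditioning, Hadamard product, t-product.

## 1 Introduction

We consider the possibly inconsistent tensor system

$$\mathcal A*\mathcal X=\mathcal B,\tag{1}$$

where $\mathcal A\in\mathbb R^{N_1\times N_2\times N_3}$ has full column rank, $\mathcal B\in\mathbb R^{N_1\times K\times N_3}$, and $*$ is the t-product [1]. The target is the least-squares solution $\mathcal X_*=\mathcal A^\dagger*\mathcal B$.

For matrices, the randomized Kaczmarz method [2] and its extended version [3] have rates that deteriorate with the condition number. Block versions [4, 5] can avoid this, because a block projection is unaffected by ill-conditioning inside the block. With the right partition, a few passes may suffice on a matrix whose condition number is huge.

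Row and block methods were carried over to the t-product in [6, 7]. Following the matrix method of Sun and Qin [8], Mabiala [9] proposed the tensor greedy double block extended Kaczmarz (TGDBEK) method to remove the need for a predefined partition. Its blocks are chosen from the residual. However, TGDBEK can need order $\kappa^2$ iterations even when a partition into pairs is perfect (Example 4.1). The question behind [9] therefore remains: *can a method that is given no partition be nearly as fast as one that is given the best partition?*

The closest earlier work is that of Jambulapati et al. [10]. They compute nearly optimal diagonal preconditioners, and more generally preconditioners built from a given dictionary, in time governed by the optimal conditioning and the size of the dictionary. For unknown pairs of coordinates their dictionaries already have order $n^2$ elements, and there are $\binom ns$ candidate blocks of size $s$. Demmel [11] treats block Jacobi scaling for prescribed blocks. Heuristics that group unknowns by matrix values or by random test vectors appear in [12, 13]. General sketching solvers pay for a dense $n\times n$ factorization [14]. Solvers that exploit few outlying singular values [15] do not cover our class, where a constant fraction of the singular values may be tiny and another constant fraction large.

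We answer the question affirmatively, up to a polynomial in $s\beta$ and an arbitrarily small power of $N_2\kappa$ (Theorem 3.1). Under the stronger block Jacobi hypothesis, Theorem 3.2 replaces the power of $\kappa$ by a power of $\log\kappa$. It uses only t-products with $\mathcal A$ and $\mathcal A^\top$, with additional work of order $N_2^{1.69}N_3$ per right-hand side, up to a polynomial in $s\beta$ and logarithms. In both theorems the block size may grow with the dimension.

The algorithm does not recover a partition. For a positive definite $H$, it uses $(H\circ H^{-1})^{-1}$ as a substitute for the unknown block pattern. It then multiplies a few low-rank sample covariances entrywise to obtain a full-rank preconditioner.

Several ingredients come from elsewhere. The matrix $H\circ H^{-1}$ is the classical relative gain array [16, 17]. Entrywise powers of sample correlations are used heuristically in ensemble filtering [18]. We also use continuation in a regularization parameter as in [10], variance reduction [19], and bit tests for large entries [20].

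Section 2 contains the notation and preliminary lemmas. Section 3 presents the algorithm and proves the theorems. Section 4 gives examples, and Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Basic notation

Calligraphic letters $\mathcal A,\mathcal B,\dots$ denote tensors, and $[n]=\{1,\dots,n\}$. We write $\circ$ for the entrywise (Hadamard) product, $\preceq$ for the semidefinite order, $D_x=\operatorname{diag}(x)$, and $\|x\|_M^2=x^\top Mx$. The principal submatrix of $X$ on $S$ is $X_S$. The letter $c$ and the symbol $O(\cdot)$ refer to absolute constants. Operations on real numbers, including drawing a uniform or Gaussian variable, are exact and have unit cost.

### 2.2 Tensor preliminaries

The t-product is $\mathcal A*\mathcal X=\operatorname{fold}(\operatorname{bcirc}(\mathcal A)\operatorname{unfold}(\mathcal X))$. Here $\operatorname{bcirc}(\mathcal A)$ is the block circulant matrix of frontal slices, unfold stacks the frontal slices, and fold is its inverse. The Fourier transform along the third mode turns this into $N_3$ independent matrix products [1]. We assume throughout that $\mathcal A$ is scaled so that

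$$\kappa^{-1}\|\mathcal X\|_F\le\|\mathcal A*\mathcal X\|_F\le\|\mathcal X\|_F\quad\text{for all }\mathcal X.\tag{2}$$

**Definition 2.1 (windows).** Nonzero vectors $\varphi_1,\varphi_2,\ldots\in\mathbb R^n$, finitely many, are *windows* if $\sum_l\varphi_l(i)^2=1$ for every $i$. Let $T_l$ be the support of $\varphi_l$, and put

$$S_i=\bigcup_{l:\,i\in T_l}T_l,\qquad \Omega_i=\bigcup_{j\in S_i}S_j,\qquad E=\sum_l\varphi_l\varphi_l^\top .$$

The windows have *size $s$* if $|S_i|\le s$ for all $i$. In that case $|\Omega_i|\le s^2$.

The indicators of a partition into blocks of at most $s$ elements are windows of size $s$.

**Definition 2.2.** Let $\beta\ge1$. The tensor $\mathcal A$ is *$(s,\beta)$-localizable* if some windows of size $s$ in $\mathbb R^{N_2}$ satisfy

$$\sum_l\|\mathcal A*(\varphi_l\cdot\mathcal X)\|_F^2\le\beta\,\|\mathcal A*\mathcal X\|_F^2\quad\text{for all }\mathcal X,\tag{3}$$

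where $\varphi\cdot\mathcal X$ multiplies the $i$th horizontal slice by $\varphi(i)$. It is *two-sided* $(s,\beta)$-localizable if the left side is also at least $\beta^{-1}\|\mathcal A*\mathcal X\|_F^2$.

**Lemma 2.3.** *Let $\mathscr P$ be a partition of $[N_2]$. Let $\Pi_S$ be the orthogonal projector onto $\operatorname{range}(\mathcal A_{:,S,:})$, and let $\mu$ be the least eigenvalue of $\sum_{S\in\mathscr P}\Pi_S$ on $\operatorname{range}(\mathcal A)$. The indicators of $\mathscr P$ satisfy (3) if and only if $\beta\ge1/\mu$.*

*Proof.* Put $\bar A=\operatorname{bcirc}(\mathcal A)$, and let $B$ be the block diagonal part of $\bar A^\top\bar A$ induced by $\mathscr P$. Inequality (3) says that $B\preceq\beta\bar A^\top\bar A$. The matrix $\sum_S\Pi_S=\bar AB^{-1}\bar A^\top$ has the same nonzero eigenvalues as $B^{-1}\bar A^\top\bar A$. □

The column step of block extended Kaczmarz is $\mathcal Z\leftarrow\mathcal Z-\Pi_S\mathcal Z$. With uniform sampling, its worst-case expected contraction factor for the squared error is exactly $1-\mu/|\mathscr P|$. Thus $\beta$ measures the number of passes per constant gain. For a partition, the two-sided condition says that the block Jacobi preconditioned normal matrix has spectrum in $[1/\beta,\beta]$.

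**Lemma 2.4.** *If $\mathcal A$ is $(s,\beta)$-localizable, the Fourier transform splits (1) into $KN_3$ real least-squares problems. Each has a matrix $A$ with $n=2N_2$ columns and windows of size $2s$ such that $G=A^\top A$ satisfies*

$$\kappa^{-2}I\preceq G\preceq I,\qquad G\circ E\preceq\beta G.\tag{4}$$

*In the two-sided case, also $G\preceq\beta\,G\circ E$.*

*Proof.* The inequalities extend to complex $\mathcal X$ by taking real and imaginary parts. Windows commute with the transform, so the inequalities hold for each Fourier slice $\hat A$. Replace $\hat A$ by

$$A=\begin{bmatrix}\operatorname{Re}\hat A&-\operatorname{Im}\hat A\\ \operatorname{Im}\hat A&\operatorname{Re}\hat A\end{bmatrix}$$

and each window by $(\varphi_l,\varphi_l)$. Finally, $\sum_l\|A(\varphi_l\circ x)\|^2=x^\top(G\circ E)x$. □

In statements about matrices, $s$ denotes the size of these doubled windows.

### 2.3 Hadamard products

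Write $X\sqsubseteq Y$ if $X_{S_i}\preceq Y_{S_i}$ for every $i$. By Schur's product theorem, entrywise multiplication by a positive semidefinite matrix preserves both $\preceq$ and $\sqsubseteq$. For symmetric $X,Y$ and $M\succ0$,

$$X\sqsubseteq Y\ \Rightarrow\ X\circ E\preceq Y\circ E,\qquad \operatorname{tr}(X(Y\circ E))=\operatorname{tr}((X\circ E)Y),\qquad (M\circ E)^{-1}\preceq M^{-1}\circ E.\tag{5}$$

The first fact holds because $X\circ E=\sum_lD_{\varphi_l}XD_{\varphi_l}$ and every $T_l$ lies in some $S_i$. The second is immediate. For the third, multiply $\begin{bmatrix}M&I\\I&M^{-1}\end{bmatrix}\succeq0$ entrywise by $\begin{bmatrix}E&E\\E&E\end{bmatrix}$ and take a Schur complement.

We write $l\sim i$ if $T_l$ meets $S_i$. Such a window is supported in $\Omega_i$.

**Lemma 2.5.** *Let $H\succ0$ satisfy $H\circ E\preceq\beta H$, and put $Q=H\circ H^{-1}$. Let $M\in\{H,Q\}$ and $R=M^{-1}\circ E$. Then:*

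1. *$Q\succeq I$, $\ Q\preceq\beta\,Q\circ E$, $\ M\circ E\preceq\beta M$, $\ M^{-1}\preceq\beta R$, and $\operatorname{tr}(MR)\le\beta n$.*
2. *$\|d\circ x\|_M\le\|d\|_Q\|x\|_M$ and $D_dM^{-1}D_d\preceq\|d\|_Q^2M^{-1}$ for all $d,x$.*
3. *$\sum_{l\sim i}\|\varphi_l\|_Q^2\le s^2\beta$ for every $i$.*
4. *$R\sqsubseteq s^2\beta M^{-1}$ and $M^{-1}\circ Q^{-1}\sqsubseteq sM^{-1}$.*
5. *$R\preceq s^2\beta^2(M\circ E)^{-1}$.*

*Proof.* Direct expansion gives

$$\|d\|_Q=\|H^{1/2}D_dH^{-1/2}\|_F.\tag{6}$$

(1) The matrix in (6) has eigenvalues $d_i$, so $\|d\|_Q\ge\|d\|$. This is Fiedler's inequality [16]. Next, $Q\circ E=(H\circ E)\circ H^{-1}\preceq\beta Q$. For both choices of $M$, (5) now gives $M^{-1}\preceq\beta(M\circ E)^{-1}\preceq\beta R$ and the trace bound. Multiplying $H^{-1}\preceq\beta H^{-1}\circ E$ entrywise by $H$ gives $Q\preceq\beta\,Q\circ E$.

(2) For $M=H$, bound the spectral norm of the matrix in (6) by its Frobenius norm. For $M=Q$, use submultiplicativity of the Frobenius norm. In both cases $\|M^{1/2}D_dM^{-1/2}\|_2\le\|d\|_Q$. Transposing gives the second inequality.

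(3) The sum equals $\operatorname{tr}(H^{-1}Z)$ for $Z=\sum_{l\sim i}D_{\varphi_l}HD_{\varphi_l}$. This matrix satisfies $0\preceq Z\preceq\beta H$ and has rank at most $|\Omega_i|$.

(4) The first claim follows from parts 2 and 3. For the second, fix $i$ and take an orthonormal basis $v_a$ of $\operatorname{span}\{Q^{-1/2}e_j:j\in S_i\}$. The at most $s$ vectors $d_a=Q^{-1/2}v_a$ satisfy $\|d_a\|_Q=1$ and $(Q^{-1})_{S_i}=\sum_a(d_ad_a^\top)_{S_i}$. Apply part 2 to each of them.

(5) Let $x=\sum_l\varphi_l\circ y_l$. If $T_k\subseteq S_i$, then $\varphi_k\circ x=\sum_{l\sim i}\varphi_l\circ(\varphi_k\circ y_l)$. Parts 2 and 3 and Cauchy–Schwarz give

$$\|\varphi_k\circ x\|_M^2\le s^2\beta\sum_l\|\varphi_k\circ y_l\|_M^2 .$$

Summing over $k$ yields $\|x\|_{M\circ E}^2\le s^2\beta^2\sum_l\|y_l\|_M^2$. Hence the map $J:(z_l)\mapsto\sum_lD_{\varphi_l}M^{-1/2}z_l$ satisfies $\|(M\circ E)^{1/2}J\|_2\le s\beta$. Since $JJ^\top=R$, the claim follows. □

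### 2.4 Concentration and a row-action solver

We use the following standard estimates, for $\ell\ge1$ and $0<\xi<1$.

- **(P1)** [21] A $\chi^2_k$ variable exceeds $c(k+\ell)$ with probability at most $e^{-\ell}$.
- **(P2)** [21] Let $x_1,\dots,x_r$ be independent $N(0,\Gamma)$ vectors in $\mathbb R^k$, with $r\ge c(k+\ell)/\xi^2$. The sample covariance $r^{-1}\sum_ax_ax_a^\top$ lies between $(1-\xi)\Gamma$ and $(1+\xi)\Gamma$, except with probability $e^{-\ell}$.
- **(P3)** [22] Let $Y_1,\dots,Y_r$ be i.i.d. $n\times n$ matrices with $0\preceq Y_a\preceq\Lambda I$ and $0.9I\preceq\mathbb EY_a\preceq I$. If $r\ge c\Lambda\ell$, their average lies between $\frac12I$ and $2I$, except with probability $2ne^{-\ell}$.

The next lemma is a preconditioned form of the method of Johnson and Zhang [19].

**Lemma 2.6.** *Let $M=F^\top F\succ0$, where the rows $f_k^\top$ of $F$ have at most $q$ nonzeros. Let $P\succeq M^{-1}$ have at most $r$ nonzeros per row, and put $\Delta=\operatorname{tr}(PM)$. Then $Mx=v$ can be solved to relative error $\zeta\in(0,1)$ in the $M$-norm, with failure probability $e^{-\ell}$, in*

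$$O\big(r\,(\operatorname{nnz}(F)+q\Delta)\,(\ell+\log(1/\zeta))\big)$$

*operations.*

*Proof.* Put $\pi_k=f_k^\top Pf_k/\Delta$, $M_k=f_kf_k^\top/\pi_k$ and $\alpha=1/(10\Delta)$, omitting zero rows. An epoch starts at $x_0$, computes $g=Mx_0-v$, and iterates

$$x_{j+1}=x_j-\alpha P\big(g+M_k(x_j-x_0)\big),\qquad k\sim\pi .$$

Let $e_j=x_j-M^{-1}v$. The vector in parentheses equals $M_ke_j-(M_k-M)e_0$ and has mean $Me_j$. Since $\mathbb E\|M_ke\|_P^2=\Delta\|e\|_M^2$, its expected squared $P$-norm is at most $2\Delta(\|e_j\|_M^2+\|e_0\|_M^2)$. Conditionally on $x_j$,

$$\mathbb E\|e_{j+1}\|_{P^{-1}}^2\le\|e_j\|_{P^{-1}}^2-1.8\alpha\|e_j\|_M^2+0.2\alpha\|e_0\|_M^2 .$$

Sum over $0\le j<\lceil50\Delta\rceil$ and use $P^{-1}\preceq M$. A uniformly chosen one of these iterates satisfies $\mathbb E\|e_j\|_M^2\le\frac29\|e_0\|_M^2$, and it starts the next epoch. By Markov's inequality, $O(\ell+\log(1/\zeta))$ epochs from zero suffice.

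Store $x_j-x_0$ as $w_j-j\alpha Pg$. Each step then costs $O(qr)$. Computing $\pi$, $g$ and $Pg$ costs $O(r\operatorname{nnz}(F))$. □

## 3 The tensor Hadamard-preconditioned Kaczmarz algorithm

If $E$ were known, we could draw a few vectors from $N(0,H^{-1})$, form their sample covariance $U$, and precondition $H$ with $U\circ E$. Identity (6) suggests a substitute for $E$. It shows that multiplying by a vector of small $Q$-norm is stable in the $H$-norm, as multiplying by a window is. We therefore sample vectors with covariance roughly $Q^{-1}$ and multiply $U$ by several of their sample covariances. The same construction gives a preconditioner for $Q$, which allows the sampling to continue as a regularization parameter decreases.

Fix an integer $t\ge1$. Choose absolute constants $c_0$ and then $c_1$ sufficiently large, and set

$$\ell=c_1t\log(2n\kappa s\beta t),\qquad h=c_0s^4\beta^2\ell^2,\qquad\Theta=h^{15t},\qquad\rho=(n\kappa^2)^{-1/t}h^{-17}.$$

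The *sparse version* uses $r=\lceil\Theta/\rho^2\rceil$. The *matrix-free version* uses $r=\lceil n^{1/t}\Theta\rceil$. In both, $r\ge n^{1/t}\Theta$.

**Algorithm 1: Tensor Hadamard-Preconditioned Kaczmarz (THPK)**

> **Input:** $\mathcal A,\mathcal B$, bounds $s,\beta,\kappa$, an integer $t$, accuracy $\varepsilon$, failure probability $p$.
>
> For each problem of Lemma 2.4, with normal equations $Gx=v$, make the following run.
>
> **Initialize:** $P=P'=I$.
>
> **for** $j=1,\dots,\lceil2\log_2\kappa\rceil$ **do**
>
> 1. Let $A_j$ be $A$ stacked over $2^{-j/2}I$, and let $H=A_j^\top A_j$.
> 2. Using $P$, solve $Hu_a=A_j^\top g_a$ for $r$ standard Gaussian vectors $g_a$. Let $U=r^{-1}\sum_au_au_a^\top$.
> 3. Let $F$ be the stack of the matrices $r^{-1/2}A_jD_{u_a}$, so that $\widetilde Q:=F^\top F=H\circ U$.
> 4. Using $P'$, solve $\widetilde Qd=F^\top g$ for $(t+2)r$ new standard Gaussian vectors $g$. Split the solutions into groups of $r$, with sample covariances $V_0,\dots,V_{t+1}$.
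> 5. Set $P\leftarrow U\circ V_1\circ\dots\circ V_{t+1}$ and $P'\leftarrow V_0\circ V_1\circ\dots\circ V_{t+1}$. In the sparse version, keep only the positions at which $V_1$ has magnitude at least $2\rho$.
>
> **end**
>
> Using $P$, solve $Gx=v$ to relative error $\varepsilon$ in the $G$-norm.
>
> **Output:** Among $O(\log(KN_3/p))$ independent runs for each problem, keep the $x$ minimizing $x^\top Gx-2v^\top x$. Transform back and take the real part.

The matrices $U$, $V_k$ and $\widetilde Q$ are represented by their factors. The sparse version solves by Lemma 2.6, and Section 3.3 shows how it finds the retained positions. The matrix-free version uses Richardson iteration. A run that breaks down or exceeds its operation budget returns zero.

Put $L=\log(2N_2\kappa)$, and let $\varepsilon,p\in(0,\frac12)$. A tube of $\mathcal A$ is a fiber $\mathcal A_{i,j,:}$.

**Theorem 3.1.** *Let $\mathcal A$ satisfy (2) and be $(s,\beta)$-localizable. Suppose it has $\nu$ nonzero tubes, with between $1$ and $q$ of them in each horizontal slice. For every integer $t\ge1$, the sparse version of THPK returns, with probability at least $1-p$, a tensor $\mathcal X$ such that*

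$$\|\mathcal A*(\mathcal X-\mathcal X_*)\|_F\le\varepsilon\,\|\mathcal A*\mathcal X_*\|_F.\tag{7}$$

*The number of operations is at most*

$$(\nu+qN_2)N_3K\cdot(N_2\kappa)^{c/t}\,(2s\beta tL)^{ct}\cdot\log\frac1\varepsilon\,\log\frac{KN_3}p .$$

For a dense tensor, or one whose horizontal slices have comparable numbers of nonzero tubes, the first factor is of the order of one pass. If $\kappa=N_2^{O(1)}$ and $s\beta=N_2^{o(1)}$, a slowly growing $t$ makes the middle factor $N_2^{o(1)}$.

**Theorem 3.2.** *Let $\mathcal A$ satisfy (2) and be two-sided $(s,\beta)$-localizable. Suppose that multiplying a lateral slice by $\mathcal A$ or $\mathcal A^\top$ costs at most $\mathsf T$, where $\mathsf T\ge N_1N_3\log(2N_3)$. For each $\delta>0$ there are $t$ and $C$, depending only on $\delta$, for which the matrix-free version achieves (7) with probability at least $1-p$ in at most*

$$K\big(\mathsf T N_2^{\delta}+N_2^{1.69}N_3\big)(2s\beta L)^{C}\log\frac1\varepsilon\,\log\frac{KN_3}p$$

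*operations. It accesses $\mathcal A$ only through these products.*

Replacing $\varepsilon$ by $\varepsilon/\kappa$ in either theorem gives $\|\mathcal X-\mathcal X_*\|_F\le\varepsilon\|\mathcal X_*\|_F$.

### 3.1 A substitute for the unknown partition

In this subsection and the next, $H,Q,M,R$ are as in Lemma 2.5. The matrix $U\succeq0$ is fixed and satisfies

$$\tfrac12(H^{-1})_{\Omega_i}\preceq U_{\Omega_i}\preceq2(H^{-1})_{\Omega_i}\quad\text{for all }i.\tag{8}$$

Put $\widetilde Q=H\circ U$. From $H\succeq\beta^{-1}H\circ E$, (5), (8) and Lemma 2.5(1), we obtain

$$\widetilde Q\succeq\frac{Q\circ E}{2\beta}\succeq\frac Q{2\beta^2},\qquad \widetilde Q_{\Omega_i}\preceq2Q_{\Omega_i},\qquad\widetilde Q\circ E\preceq2\,Q\circ E.\tag{9}$$

Let $W=\widetilde Q^{-1}$ and $b=2s^4\beta^2$. We may assume $h\ge2b$. Inverting (9) gives

$$W\preceq2\beta\,Q^{-1}\circ E,\qquad W\preceq2\beta^2Q^{-1}\preceq2\beta^2I.\tag{10}$$

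**Lemma 3.3.** *Let $X\succeq0$ and $\lambda>0$.*

1. *$\mathbf 1\mathbf 1^\top\sqsubseteq bW$ and $Q^{-1}\sqsubseteq bW$.*
2. *If $X\sqsubseteq\lambda M^{-1}$, then $X\circ W\sqsubseteq b\lambda M^{-1}$ and $X\circ W\preceq b\lambda R$.*
3. *If $X\preceq\lambda R$ and $X\circ E\succeq R/\lambda$, then $X\circ W\succeq R/(b\lambda^3)$.*

*Proof.* (1) Fix $i$ and put $\chi=\sum_{l\sim i}\varphi_l\circ\varphi_l$. This vector equals $1$ on $S_i$ and vanishes outside $\Omega_i$. By Lemma 2.5(2,3), $\|\chi\|_Q\le s^2\beta$. Hence (9) gives $\|\chi\|_{\widetilde Q}^2\le b$ and $\|\chi\circ d\|_{\widetilde Q}^2\le b\|d\|_Q^2$. For $z$ supported in $S_i$,

$$\langle z,\mathbf 1\rangle^2=\langle z,\chi\rangle^2\le b\,z^\top Wz,\qquad\langle z,d\rangle^2=\langle z,\chi\circ d\rangle^2\le b\,\|d\|_Q^2\,z^\top Wz.$$

The first inequality is the first claim. Maximizing the second over $\|d\|_Q=1$ gives the other.

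(2) Lemma 2.5(4) gives $X\circ Q^{-1}\sqsubseteq s\lambda M^{-1}$. By (10) and (5),

$$X\circ W\sqsubseteq2\beta^2s\lambda M^{-1},\qquad X\circ W\preceq2\beta(X\circ Q^{-1})\circ E\preceq2\beta s\lambda R .$$

(3) Fix $y\ne0$ and put $Y=D_yXD_y$. Then $\operatorname{tr}(WY)=y^\top(X\circ W)y$ and $\operatorname{tr}(EY)\ge y^\top Ry/\lambda$. Cauchy–Schwarz, applied to $W^{1/2}Y^{1/2}$ and $\widetilde Q^{1/2}EY^{1/2}$, gives

$$\operatorname{tr}(EY)^2\le\operatorname{tr}(WY)\operatorname{tr}(E\widetilde QEY).\tag{11}$$

Suppose $z$ is supported in some $S_i$. Then $Ez=\sum_{l\sim i}\langle\varphi_l,z\rangle\varphi_l$ is supported in $\Omega_i$. By (9) and Lemma 2.5(3),

$$\|Ez\|_{\widetilde Q}^2\le2s^2\beta\,z^\top Ez.$$

Now $Y\preceq\lambda D_yRD_y$, and $D_yRD_y$ is a sum of matrices $zz^\top$ with each $z$ supported in a single $T_l$. Therefore

$$\operatorname{tr}(E\widetilde QEY)\le2s^2\beta\lambda\;y^\top(R\circ E)y\le b\lambda\;y^\top Ry.$$

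The last step uses $R\circ E\preceq s^2\beta R$, which follows from Lemma 2.5(4) and (5). Substituting into (11) proves the claim. □

### 3.2 Products of low-rank samples

Call an event *likely* if it fails with probability at most $(nr)^{O(1)}e^{-\ell}$. We have

$$\log(nr)=O\big(t\log(2n\kappa s\beta t)+t\log(c_0c_1)\big).$$

For large $c_1$, the $(nr)^{O(1)}$ likely events used in one run therefore hold together with probability at least $1/2$.

**Lemma 3.4.** *Fix $X$ with $0\preceq X\preceq\lambda R$. Let $V$ be the sample covariance of $r$ independent $N(0,W)$ vectors, and put $\tau=h\lambda/r$. It is likely that $\frac12W\sqsubseteq V\sqsubseteq2W$ and*

$$\tfrac12X\circ W-\tau R\preceq X\circ V\preceq2X\circ W+\tau R.$$

*Proof.* The first claim follows from (P2).

Let $d\sim N(0,W)$. By (10) and (P1), the event

$$dd^\top\sqsubseteq c\beta^2(s+\ell)Q^{-1}$$

fails with probability at most $ne^{-\ell}$. On this event, Lemma 2.5(4) and (5) give $D_dRD_d\preceq cs\beta^2(s+\ell)R$. The matrix

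$$Z=R^{-1/2}D_dXD_dR^{-1/2}$$

then has norm at most $m:=c\lambda s\beta^2(s+\ell)$. Its unconditional mean is $\bar Z=R^{-1/2}(X\circ W)R^{-1/2}$.

Let $Z'$ equal $Z$ on this event and zero otherwise. For each $v$, the variable $v^\top Zv$ is a nonnegative Gaussian quadratic form, so its second moment is at most $3(v^\top\bar Zv)^2$. By Cauchy–Schwarz,

$$0\preceq\bar Z-\mathbb EZ'\preceq\sqrt{3ne^{-\ell}}\,\bar Z\preceq0.1\bar Z.$$

Apply (P3) to the $r$ copies of $(\bar Z+\tau I)^{-1/2}(Z'+\tau I)(\bar Z+\tau I)^{-1/2}$. We may take $\Lambda=1+m/\tau$, and the choice of $h$ ensures $r\ge c\Lambda\ell$. It is also likely that no sample is truncated. Hence

$$\tfrac12(\bar Z+\tau I)\preceq R^{-1/2}(X\circ V)R^{-1/2}+\tau I\preceq2(\bar Z+\tau I),$$

which implies the claim. □

**Lemma 3.5.** *Fix $X_0\succeq0$ with $h^{-1}M^{-1}\sqsubseteq X_0\sqsubseteq hM^{-1}$. Let $V_1,\dots,V_{t+1}$ be independent copies of $V$, and put $X_k=X_{k-1}\circ V_k$. It is likely that*

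$$\frac2\Theta R\preceq X_{t+1}\preceq\frac\Theta2R.$$

*Proof.* We apply Lemma 3.4 to each $V_k$, conditionally on the earlier samples. Lemma 3.3(1,2) and $h\ge2b$ give, by induction,

$$h^{-k-1}M^{-1}\sqsubseteq X_k\sqsubseteq h^{k+1}M^{-1}.\tag{12}$$

We next bound $X_k$ globally. By (5), $R^{-1}\preceq M\circ E$, so

$$\operatorname{tr}(R^{-1}X_0)\le\operatorname{tr}(M(X_0\circ E))\le h\operatorname{tr}(MR)\le h^2n.$$

Thus $X_0\preceq\lambda_0R$ with $\lambda_0=h^2n$. Lemma 3.4, Lemma 3.3(2) and (12) give $X_k\preceq\lambda_kR$, where

$$\lambda_k=h^{k+1}+\frac hr\lambda_{k-1}.$$

Since $h/r\le n^{-1/t}$, we obtain

$$\lambda_t\le\sum_{k=1}^th^{k+1}+h^2\le\lambda:=h^{t+2}.$$

By (12) and (5), $X_t\circ E\succeq R/\lambda$. Lemma 3.3(3) and the last application of Lemma 3.4 yield

$$\Big(\frac1{h\lambda^3}-\frac{h\lambda}r\Big)R\preceq X_{t+1}\preceq\Big(\lambda+\frac{h\lambda}r\Big)R.$$

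The claim follows from $r\ge\Theta\ge2h^2\lambda^4$. □

### 3.3 Proofs of the theorems

Say that $P$ is *$C$-good for $M$* if

$$C^{-1}M^{-1}\circ E\preceq P\preceq C\,M^{-1}\circ E.$$

**Proof of Theorem 3.1.** Consider one run. By (4), every $H=G+\gamma I$ with $\gamma\ge0$ satisfies $H\circ E\preceq\beta H$. Its condition number is at most $\kappa^2$. The same holds for $Q$, because $I\preceq Q\preceq\|H\|_2\|H^{-1}\|_2I$.

We prove by induction that, after level $j$, the matrices $P$ and $P'$ are $\Theta$-good for $H$ and $Q$ respectively, and have at most $r$ nonzeros per row. At level zero, both $H=G+I$ and $Q$ lie between $I$ and $2I$, so the identity qualifies.

*Step 1: the systems at the next level can be solved.* Halving the shift changes each of $H$, $H^{-1}$, $Q$ and $Q^{-1}$ by a factor between $1/2$ and $2$ in the semidefinite order. The old $P,P'$ are therefore $2\Theta$-good for the new matrices. Lemma 2.5(1) gives

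$$H^{-1}\preceq2\beta\Theta P,\qquad\operatorname{tr}(PH)\le2\beta\Theta n.\tag{13}$$

Once (8) holds, (5), (9) and (10) give

$$\widetilde Q^{-1}\preceq4\beta\Theta P',\qquad\operatorname{tr}(P'\widetilde Q)\le4\Theta\operatorname{tr}\big(Q^{-1}(Q\circ E)\big)\le4\beta\Theta n.\tag{14}$$

After multiplying $P$ and $P'$ by $4\beta\Theta$, Lemma 2.6 applies to both systems with $\Delta\le16\beta^2\Theta^2n$.

*Step 2: sampling, with inexact solves.* Perform all auxiliary solves to relative accuracy $\zeta=(2n\kappa r)^{-c_2t}$, with $c_2$ a large absolute constant.

The exact solutions in line 2 are independent $N(0,H^{-1})$ vectors. By (P2), it is likely that their covariance satisfies (8) with factors $3/4$ and $5/4$. We define $F$, $\widetilde Q$ and $W$ from the *computed* vectors $u_a$. Conditionally on these, the exact solutions in line 4 are independent $N(0,W)$ vectors.

By (P1), it is likely that all exact samples have squared energy norm $O(n\ell)$. Since $H\succeq\kappa^{-2}I$, the exact $u_a$ have Euclidean norm $(n\kappa h)^{O(1)}$, and their errors are at most $\zeta(n\kappa h)^{O(1)}$. As $H^{-1}\succeq I/2$, the computed $U$ satisfies (8). Then (10) gives the same bounds for the vectors $d$.

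Apply Lemma 3.5 to the exact $V_k$ twice: with $(M,X_0)=(H,U)$, and with $(M,X_0)=(Q,V_0)$. The hypothesis for $V_0$ follows from (P2), (10) and Lemma 3.3(1).

Every entry of $X_{t+1}$ is an average of products of $2t+4$ sample entries. Inexact solves thus change $X_{t+1}$ by at most $\zeta(n\kappa h)^{O(t)}$ in spectral norm. Since $R\succeq I/(2\kappa^2)$, this change lies between $\pm R/(2\Theta)$ for large $c_2$. The computed, untruncated products therefore satisfy

$$\frac3{2\Theta}R\preceq X_{t+1}\preceq\Big(\frac\Theta2+\frac1{2\Theta}\Big)R.\tag{15}$$

*Step 3: truncation.* By (10), $\|W\|_2\le h$. Apply (P2) to every pair of coordinates with $\xi=\rho/(2h)$. Including the solver error, it is likely that every entry of every computed $V_k$ is within $\rho$ of the corresponding entry of $W$.

At a retained position $(i,i')$ we have $|W_{ii'}|\ge\rho$. Each row therefore retains at most $h^2/\rho^2\le r$ entries. At a discarded position, every $V_k$ has magnitude at most $4\rho$. The entries of the computed $X_0$ are at most $2h\|M^{-1}\|_2$ in magnitude, and $R\succeq\lambda_{\min}(M^{-1})I$. The discarded symmetric matrix thus lies between $\pm\epsilon_0R$, where

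$$\epsilon_0=2hn\kappa^2(4\rho)^{t+1}\le2h^{-16t-15}\le\frac1{2\Theta}.$$

Together with (15), this completes the induction.

*Step 4: finding the retained positions.* It suffices to list all pairs with $|W_{ii'}|\ge\rho$ and to test $V_1$ on that list. We do this with the old $P'$, before the update in line 5.

Put $\theta=\rho^2/(32h^2\ell)$. Draw $g\in\mathbb R^n$ with independent entries, equal to $1$ and $-1$ with probability $\theta/2$ each, and zero otherwise. Indices have at most $\ell$ binary digits. For each digit $a$, obtain $g^{(a)}$ from $g$ by zeroing the coordinates whose $a$th digit is zero. One solve with $\widetilde Q$ computes $Wg^{(a)}$ with entrywise error at most $\rho/4$. Row $i$ proposes the index whose $a$th digit is one exactly when the computed $|(Wg^{(a)})_i|$ is at least $\rho/2$. Invalid indices are ignored.

Fix a pair with $|W_{ii'}|\ge\rho$, and condition on $g_{i'}\ne0$. For each digit, the contribution of the other coordinates has mean zero and variance at most $\theta h^2$. By Chebyshev's inequality and a union bound, all these contributions have magnitude below $\rho/4$ with probability at least $1/2$. In that case row $i$ proposes $i'$.

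After $\lceil2\ell/\theta\rceil$ repetitions, it is likely that every such pair has been proposed. This takes at most $r$ solves and produces at most $nr$ pairs. Testing them and computing the retained entries costs $O(ntr^2)$.

*Step 5: the final solve and the cost.* The last shift is at most $\kappa^{-2}$, so $H/2\preceq G\preceq H$. Hence (13) holds with $G$ in place of $H$, and Lemma 2.6 performs the final solve.

There are at most $r$ levels, with $O(tr)$ solves at each. Also $\operatorname{nnz}(F)\le r(\operatorname{nnz}(A)+n)$, $\operatorname{nnz}(A)\le4\nu$, and all rows have at most $2q$ nonzeros. One run therefore costs

$$(\nu+qN_2)\,r^{O(1)}\log(1/\varepsilon),\qquad r\le(N_2\kappa)^{O(1/t)}(2s\beta tL)^{O(t)},$$

and succeeds with probability at least $1/2$.

The objective $x^\top Gx-2v^\top x$ differs from the squared $G$-norm error by a constant. Keeping the best run thus makes all $KN_3$ problems succeed with probability at least $1-p$. Parseval's identity gives (7), and taking the real part cannot increase the error. The Fourier transforms fit within the stated bound. □

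**Proof of Theorem 3.2.** Without truncation, (15) already shows that $P$ and $P'$ are $\Theta$-good. Its proof used only $r\ge n^{1/t}\Theta$ and the accuracy of the solves. It remains to supply a solver and a way to apply the preconditioners.

The two-sided hypothesis gives $H\preceq\beta H\circ E$. With (9), it also gives $\widetilde Q\preceq\beta\,\widetilde Q\circ E\preceq2\beta\,Q\circ E$. For the $2\Theta$-good preconditioners from the preceding level, Lemma 2.5(5) yields

$$P\preceq2\Theta s^2\beta^3H^{-1},\qquad P'\preceq4\Theta s^2\beta^3\widetilde Q^{-1}.$$

With (13) and (14), each preconditioned spectrum lies in a known positive interval whose endpoints have ratio $h^{O(t)}$. Preconditioned Richardson iteration reaches relative energy error $\zeta$ in $h^{O(t)}\log(1/\zeta)$ steps. The same applies to the final solve with $G$.

A product with $\widetilde Q$ needs $r$ products with each of $A$ and $A^\top$. One run therefore makes $r^{O(1)}\log(1/\varepsilon)$ applications of $A$, $A^\top$, $P$ and $P'$. The Fourier slices are processed together, so one round of products costs $O(\mathsf T)$.

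Each preconditioner is a Hadamard product of $t+2$ sample covariances. Split them into two groups of nearly equal size. This gives

$$P=(Z_1Z_1^\top)\circ(Z_2Z_2^\top),$$

where the columns of $Z_1$ and $Z_2$ are scaled entrywise products of samples. Each of these matrices has at most

$$w=r^{\lceil(t+2)/2\rceil}\le n^{1/2+3/(2t)}h^{O(t^2)}$$

columns and can be formed in $O(ntw)$ operations. The vector $Px$ is the diagonal of

$$Z_1(Z_1^\top D_xZ_2)Z_2^\top .$$

Compute the product in parentheses, multiply it by $Z_1$, and take row-wise inner products with $Z_2$. Two $w\times w$ matrices can be multiplied in $O(w^{2.376})$ operations [23], so the cost is

$$O\big((n/w+1)w^{2.376}\big)\le n^{1.688+O(1/t)}h^{O(t^2)}.$$

The same holds for $P'$. Choose $t$ so that the accumulated exponents $O(1/t)$ are below $\min\{\delta,0.002\}$. Repeating the runs as in Step 5 completes the proof. □

## 4 Examples

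The examples below are analytic. We report no numerical experiments.

**Example 4.1 (Sparse: greedy blocks miss a perfect partition).** Let $N_3=K=1$ and $0<\psi<\pi/4$. Consider

$$A=\begin{bmatrix}\cos\psi/\sqrt2&\cos\psi/\sqrt2\\ \cos\psi/\sqrt2&\cos\psi/\sqrt2\\ \sin\psi&-\sin\psi\end{bmatrix},$$

whose condition number is $\kappa=\cot\psi$. Take the right-hand side $w_0+w_\perp$, where $w_\perp=(1,-1,0)^\top$ and $w_0\ne0$ lies in the range of $A$ and is orthogonal to the first column.

TGDBEK [9] starts from $x_0=0$ and $z_0=w_0+w_\perp$. It selects the columns whose normalized squared correlation with $z_k$ is at least $\eta$ times the maximum. For every $\eta\in(0,1]$ it alternates between the two columns, because the last one used has zero correlation. Thus $w_k=z_k-w_\perp$ has norm $(\cos2\psi)^k\|w_0\|$, and its third entry has magnitude $\cos\psi\,\|w_k\|$.

The third row is orthogonal to the other two. A row step therefore either preserves the third entry of $A(x_k-x_*)$ or replaces it by that of $-w_{k+1}$. Consequently,

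$$\|A(x_k-x_*)\|\ge\frac1{\sqrt2}\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^k\|Ax_*\|.$$

The same bound holds for a direct sum of identical copies, rescaled to satisfy (2). That system is $(2,1)$-localizable. TGDBEK needs $\Omega(\kappa^2)$ iterations to halve its error, while Theorem 3.1 needs $(N_2\kappa)^{o(1)}$ passes.

**Example 4.2 (Dense: hidden ill-conditioned blocks).** Let $\mathcal A=\mathcal C*\mathcal D$, where

$$\|\mathcal Y\|_F^2\le\|\mathcal C*\mathcal Y\|_F^2\le\beta\|\mathcal Y\|_F^2\quad\text{for all }\mathcal Y.$$

Let $\mathcal D$ be invertible, with frontal slices that are block diagonal for one unknown partition into blocks of size at most $s$. For the indicator windows, the left side of (3) and $\|\mathcal A*\mathcal X\|_F^2$ both lie between $\|\mathcal D*\mathcal X\|_F^2$ and $\beta\|\mathcal D*\mathcal X\|_F^2$. Hence $\mathcal A$ is two-sided $(s,\beta)$-localizable.

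The normal matrices can be fully dense, and every block can be ill-conditioned. Suppose that $s$, $\beta$ and $\log\kappa$ are all $N_2^{o(1)}$. After scaling, the matrix-free version then uses $N_2^{o(1)}$ t-products per right-hand side, apart from the logarithmic factors in Theorem 3.2.

## 5 Conclusion

For tensor least-squares problems of full column rank, the existence of a good column partition is enough for a fast solver. The cost of not knowing the partition is a polynomial in $s\beta$ and an arbitrarily small power of $N_2\kappa$. Under the two-sided hypothesis, the dependence on $\kappa$ is polylogarithmic and the additional work is subquadratic in $N_2$, up to a polynomial in $s\beta$ and logarithms.

These are complexity results in exact arithmetic, and the constants are far from practical. Rank-deficient systems are not covered. It remains open whether almost-linear time for sparse tensors can be combined with polynomial dependence on $s\beta$ and polylogarithmic dependence on $\kappa$.
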